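# Remarks on the Johnson–Schechtman lemma on random selection of coordinates

Claude

*Autonomous unpublished manuscript*

## Introduction.

Johnson and Schechtman [JS2] applied their version of Talagrand's deviation inequality to the following selection problem. Let $0<r<s\le 2r$ and $p=s/(s-r)$, and let $X$ be an $n$-dimensional subspace of $L_r^N$ such that

$$\|x\|_s\le K\|x\|_r\qquad(x\in X).\tag{1}$$

They showed (Lemma 7 there) that restriction to a random set of about $Cn^{1/p}N^{1-1/p}$ coordinates is a multiple of a $(1+\varepsilon)$-isomorphism on $X$, where $C=C(r,s,K,\varepsilon)$.

We construct examples which show how far this number can be lowered, and prove matching upper estimates. For $s<2$ the best *exponent* depends on the *constant* $K$. Let $K_t$ be the ratio of the $L_s$ and $L_r$ norms of a symmetric $t$-stable variable. Suppose $K>K_2$, solve $K_t=K$, and put $\alpha=\min\{1,t/(rp)\}$. If $N$ is a fixed power of $n$, the number of random coordinates needed in the worst case is

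$$\min\{n^{\alpha}N^{1-\alpha},\ n^{1/\alpha}\}\cdot n^{o(1)}.$$

For example, when $r=1$ and $s=3/2$, the bound $n^{1/3}N^{2/3}$ of [JS2] improves to one in which $\alpha$ runs over $(1/2,2/3)$ as $K$ varies. For $s\ge2$, $r\ne2$, $K>K_2$ and $N\ge Cn^{s/2}$ we find the order up to constants. As an application we show, for $r<2$, that a well chosen set of $Cn(K^r/\varepsilon)^p$ coordinates always suffices, and that this is best possible for large $K$ and $N$.

The embedding theorem for which the lemma was designed has since been superseded. If weights are allowed, a number of coordinates proportional to $n$ suffices for every subspace of $L_r$, $r\le2$; see Dai and Kosov [DK2], [DK3], where the case $r=1$ is credited to Reis and Rothvoss. The equal-weight results of [DK1], [DK3] assume $\|x\|_\infty\le C\sqrt n\|x\|_2$, and Vershynin's theorem [V] for $r>2$ assumes a similar bound. Mendelson [M] works under a moment equivalence, but discards a set of sample points which depends on $x$. The closest result under (1) alone is Tikhomirov's theorem [Ti], which treats $r=2$.

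## The main results.

Scalars are real, and $0<r<s\le2r$ throughout. The norms on $\mathbb R^N$ refer to the uniform probability measure. For a set $A$ of coordinates put

$$\|x\|_{r,A}^r=\frac1{|A|}\sum_{i\in A}|x(i)|^r.$$

Let $d(X,A)$ be the supremum of $\|x\|_{r,A}/\|x\|_r$ over $X\setminus\{0\}$, divided by its infimum. A *random $k$-set* is uniformly distributed among the sets of cardinality $k$. The constants $c,C$ may depend on $r,s$ and on those of $t,K,T,D,\varepsilon,\eta$ which occur in the statement at hand, but never on $n,N,k$.

Call $t$ *admissible* if $s<t\le2$ or $t=2\le s$. Let $\theta_t$ have characteristic function $e^{-|\lambda|^t}$, and put $K_t=\|\theta_t\|_s/\|\theta_t\|_r$. For $s<2$ the formula for stable moments gives

$$K_t=C(r,s)\,\Gamma(1-s/t)^{1/s}\,\Gamma(1-r/t)^{-1/r}.$$

Since $\Gamma'/\Gamma$ is strictly increasing, $K_t$ decreases strictly from $\infty$ to $K_2$ on $(s,2]$. For admissible $t$ set $\alpha=t/(rp)$, $N_0=n^{\max(1,s/2)}$ and

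$$\Phi_t=\begin{cases}n,&\alpha\ge1,\\ \min\{n(N/N_0)^{1-\alpha},\ n^{1/\alpha}\},&\alpha<1,\ r\le2,\\ \min\{N^{r/s},\ n^{1/\alpha}\},&r>2.\end{cases}$$

(If $s>2$, then $\alpha<1$.)

**Theorem 1.** *Let $t$ be admissible, $K>K_t$ and $D\ge1$. If $N\ge CN_0$ and $k\le c\,\Phi_t$, there is an $n$-dimensional $X\subset L_r^N$ satisfying (1) such that a random $k$-set has $d(X,A)>D$ with probability at least $0.9$.*

**Theorem 2.** *Assume that either $s<t<2$ and $K<K_t$, or $t=2\le s$ and $r\ne2$. Let $\varepsilon>0$, and let $X\subset L_r^N$ be $n$-dimensional and satisfy (1). If $C\,\Phi_t\le k\le N$, a random $k$-set has $d(X,A)\le1+\varepsilon$ with probability at least $0.9$.*

Let $k(n,N)$ be the least $k_0$ such that, for every $n$-dimensional $X\subset L_r^N$ satisfying (1) and every $k_0\le k\le N$, a random $k$-set has $d(X,A)\le1+\varepsilon$ with probability at least $1/2$.

**Corollary 3.** *Fix $K>K_2$ and $\varepsilon>0$.*

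*(a) Let $s<2$, define $t(K)$ by $K_{t(K)}=K$, and put $\alpha=\min\{1,t(K)/(rp)\}$. For every $\nu>1$,*

$$\lim_{n\to\infty}\frac{\log k(n,\lfloor n^\nu\rfloor)}{\log n}=\min\{\alpha+(1-\alpha)\nu,\ 1/\alpha\}.$$

*(b) If $s\ge2$, $r\ne2$ and $N\ge Cn^{s/2}$, then $c\,\Phi_2\le k(n,N)\le C\,\Phi_2$.*

Part (b) is immediate. For (a), let $t$ decrease to $t(K)$ in Theorem 1 and increase to $t(K)$ in Theorem 2.

The examples use the following variant of the embeddings of [FLM], [BGN] and [JS1]. We need two norms to be controlled at once, and give a proof at the end of the section. We write $|a|_t$ for the $\ell_t^n$ norm.

**Lemma 4.** *Let $t$ be admissible, $\eta>0$ and $M\ge CN_0$.*

*(a) There is a linear $U:\mathbb R^n\to\mathbb R^M$ with*

$$\|Ua\|_r\ge(1-\eta)\|\theta_t\|_r|a|_t,\qquad \|Ua\|_s\le(1+\eta)\|\theta_t\|_s|a|_t.$$

*(b) There is an $M\times n$ matrix $U$ of signs with $c|a|_2\le\|Ua\|_r\le\|Ua\|_s\le C|a|_2$. The constants in (b) depend only on $r,s$.*

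We shall use the function $\Delta(\ell)=(\ell/k)^{1/p}(n/\ell)^{r/t}$. It is decreasing when $\alpha<1$, and

$$\Delta(1)=\Big(\frac{n^{1/\alpha}}k\Big)^{1/p},\qquad \Delta\Big(\frac{kN_0}N\Big)=\Big(\frac{n(N/N_0)^{1-\alpha}}k\Big)^{r/t}.\tag{2}$$

**Proof of Theorem 1:** If $k<n$ the restriction is not injective, and the range of the map in Lemma 4(a) will do. So assume $\alpha<1$ and $k\ge n$. Since $n\le k\le cn^{1/\alpha}$, both $n$ and $k$ are large when $c$ is small.

We attach to a stable copy of $\ell_t^n$ a small block of coordinates, on any few of which some vector is very large. For $M\ge CN_0$ there is a linear $V:\mathbb R^n\to\mathbb R^M$ with $\|Va\|_s\le C|a|_t$ and with the following property: for each set $I$ of $m\le n$ coordinates,

$$\|Va\|_{r,I}\ge(n/m)^{1/t}\quad\text{for some }a\text{ with }|a|_t\le1.\tag{3}$$

If $s\le t$, take $Va(i)=n^{1/t}a(i\bmod n)$. Hölder's inequality gives $\|Va\|_s^s\le2|a|_t^s$. For (3), let $a$ equal $m^{-1/t}$ on the residues met by $I$, and zero elsewhere.

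If $s>2$, take the matrix of Lemma 4(b). Some signed sum of its rows indexed by $I$ has length at least $\sqrt{mn}$. The unit vector $a$ in that direction has $\|Va\|_{1,I}\ge\sqrt{n/m}$, which gives (3) because $r>1$.

Fix a small $\eta>0$ and then a large constant $L$. Put

$$\ell=\max\{1,kN_0/N\},\qquad M=\lceil LN\ell/k\rceil.$$

Then $M\ge LN_0$. Also $M\le\eta N$, because $k$ and $N/N_0$ are large. Take $U$ from Lemma 4(a) with $N-M$ coordinates, and let $X$ consist of the vectors

$$x_a=\big(Ua,\ \eta(N/M)^{1/s}Va\big)\in\mathbb R^{N-M}\oplus\mathbb R^M.$$

For $|a|_t=1$,

$$\|x_a\|_s^s\le(1+\eta)^s\|\theta_t\|_s^s+C\eta^s,\qquad \|x_a\|_r^r\ge(1-\eta)^{1+r}\|\theta_t\|_r^r,$$

with $C$ independent of $\eta$. Since $K>K_t$, (1) holds for small $\eta$. Moreover $\|x_a\|_r\le C|a|_t$.

The number of points of $A$ in the second block has mean at least $L\ell$ and variance at most its mean. It is therefore at least $\lceil\ell\rceil$ with probability at least $0.95$. On this event apply (3) to $m$ of these points, where $m\le\min\{\lceil\ell\rceil,n\}$. We obtain $a\ne0$ with

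$$\frac{\|x_a\|_{r,A}^r}{\|x_a\|_r^r}\ge c\,\frac mk\Big(\frac k\ell\Big)^{r/s}\Big(\frac nm\Big)^{r/t}.\tag{4}$$

If $r\le2$, the assumption on $k$ gives $\ell\le n$, and we take $m=\lceil\ell\rceil$. The right side of (4) is then at least $c\Delta(\ell)$, and $\Delta(\ell)$ is the smaller of the two numbers in (2). If $r>2$, take $m=1$. The right side is then $c\min\{\Delta(1),N^{r/s}/k\}$. In both cases it exceeds $20D^r$ once $k/\Phi_t$ is small enough.

On the other hand, a fixed nonzero $x\in X$ has $\mathbf E\|x\|_{r,A}^r=\|x\|_r^r$. Its ratio is thus at most $20$ with probability at least $0.95$. ∎

We turn to the upper estimate. Let $\mu$ be a probability measure, and let $\sigma_j$ be independent random signs. Say that $X\subset L_s(\mu)$ has *type $t$ with constant $T$* if

$$\Big(\mathbf E\Big\|\sum\sigma_jx_j\Big\|_s^s\Big)^{1/s}\le T\Big(\sum\|x_j\|_s^t\Big)^{1/t}\qquad(x_j\in X).$$

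Every subspace has type $\min(s,2)$, with a constant depending only on $s$.

By Rosenthal's theorem [R], condition (1) with $s<2$ improves the type. We need to know by exactly how much. The appearance of stable laws here is classical (see [GL]), and the use of concentration of stable sums follows Pisier [P].

**Lemma 5.** *Let $s<t<2$ and $K<K_t$. A subspace of $L_s(\mu)$ satisfying (1) has type $t$, with a constant depending only on $r,s,t,K$.*

**Proof:** Given finitely many $x_j\in X$, put $F=(\sum|x_j|^t)^{1/t}$ and normalize so that $\|F\|_r=1$. Put $\rho=(\sum\|x_j\|_r^t)^{1/t}$ and $q=s/r$. Let $\theta_{t,j}$ be independent copies of $\theta_t$, and set

$$\xi=\sum\theta_{t,j}x_j,\qquad Y=\|\xi\|_r^r=\int|\xi/F|^r\,F^rd\mu.$$

At each point where $F>0$, the variable $\xi/F$ has the law of $\theta_t$. Hence $\mathbf EY=\|\theta_t\|_r^r$, and by Jensen's inequality $\mathbf EY^u\le\mathbf E|\theta_t|^{ru}$ for $1\le u<t/r$. By (1),

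$$\|\theta_t\|_s^s\|F\|_s^s=\mathbf E\|\xi\|_s^s\le K^s\,\mathbf EY^q\le K^s\|\theta_t\|_s^s.$$

As $\|F\|_s\ge1$, we conclude that

$$\|F\|_s\le K,\qquad \mathbf EY^q\ge(K_t/K)^s(\mathbf EY)^q.\tag{5}$$

**Claim:** $\mathbf E|Y-\mathbf EY|\to0$ as $\rho\to0$, uniformly in the choice of the $x_j$.

Since $Y$ has a bounded moment of order greater than $q$, the claim and (5) force $\rho\ge\rho_0(r,s,t,K)>0$. This proves the lemma, because

$$\Big(\mathbf E\Big\|\sum\sigma_jx_j\Big\|_s^s\Big)^{1/s}\le\|F\|_s\le K\le\frac K{\rho_0}\Big(\sum\|x_j\|_s^t\Big)^{1/t}.$$

To prove the claim, write

$$Y=c_r\int_0^\infty Y_\lambda\,\lambda^{-1-r}d\lambda,\qquad Y_\lambda=\int\big(1-\cos(\lambda\xi/F)\big)F^rd\mu.$$

Let $u_j,u_j'$ be the values of $x_j/F$ at two points, so that $\sum|u_j|^t=\sum|u'_j|^t=1$. The covariance of the two corresponding cosines is

$$\frac12\sum_{\pm}\Big(e^{-\lambda^t\sum_j|u_j\pm u_j'|^t}-e^{-2\lambda^t}\Big).$$

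We have $\big||u\pm v|^t-|u|^t-|v|^t\big|\le C|uv|^{t/2}$. By the Cauchy–Schwarz and Hölder inequalities, the covariance is therefore at most

$$C\lambda^t\sum|u_ju_j'|^{t/2}\le C\lambda^t\Big(\sum|u_j|^r|u_j'|^{t-r}\Big)^{1/2}.$$

Integrating the last sum in the first point against $F^rd\mu$ gives $\sum\|x_j\|_r^r|u_j'|^{t-r}\le\rho^r$. Thus $\operatorname{Var}Y_\lambda\le C\lambda^t\rho^{r/2}$. Also $\mathbf E|Y_\lambda-\mathbf EY_\lambda|\le2(1-e^{-\lambda^t})$, which is integrable against $\lambda^{-1-r}d\lambda$. Dominated convergence gives the claim. ∎

By a *sample of size $k$* we mean independent points $\omega_1,\dots,\omega_k$ with law $\mu$ or, when $\mu$ is uniform on $N$ points, a random $k$-set.

An upper bound for $\mathbf E\sup_g\sum_i g(\omega_i)$ in the first model also holds in the second (Hoeffding [H]). Indeed, complete the distinct $\omega_i$ at random to a $k$-set $A$. By symmetry the conditional expectation of $\sum g(\omega_i)$ given $A$ is $\sum_{i\in A}g(i)$, and Jensen's inequality applies.

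We shall repeatedly use the fact that, for a symmetric random variable $z$ and a number $v$,

$$\mathbf P(|v+z|\ge|v|)\ge1/2.\tag{6}$$

Let $X\subset L_s(\mu)$ have dimension $n$ and unit ball $B$. For a sample of size $k$ put

$$H=(k/n)^{1/s},\qquad\psi(v)=\min(|v|,H)^r,\qquad\phi_h(v)=\min(|v|/h,1)^s,$$

$$W_k(h)=\sup_{x\in B}\sum_{i\le k}\phi_h(x(\omega_i)),\qquad Z=\sup_{x\in B}\Big|\frac1k\sum_{i\le k}\psi(x(\omega_i))-\|x\|_r^r\Big|,$$

$$G(h)=\sup_{x\in B}\#\{i:|x(\omega_i)|\ge h\}\le W_k(h).$$

Note that $nH^r/k=H^{r-s}=(n/k)^{1/p}$.

**Lemma 6.** *(a) If $X$ has type $t$ with constant $T$, and $1/\tau=1/s+1/t$, then $\mathbf EW_k(Hu)\le Cnu^{-\tau}$ for $u\ge1$.*

*(b) $\mathbf EZ\le C(n/k)^{1/p}$, where $C$ depends only on $r,s$.*

**Proof:** We may assume that the points are independent. We first show, by the smoothing method of [AC] and [O], that

$$\mathbf EW_k(h)\le C(n+kh^{-s})\qquad(h>0).\tag{7}$$

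Choose $b=b(s)$ with $B+B\subset bB$, and let $z,y$ be uniform on $B$ and $bB$ respectively. For $x\in B$, the law of $x+z$ has density at most $b^n$ with respect to that of $y$. Put $f(x)=\sum_i\phi_h(x(\omega_i))$. By (6) and Jensen's inequality,

$$\tfrac12f(x)\le\mathbf E_zf(x+z)\le n\log b+\log\mathbf E_ye^{f(y)}.$$

For fixed $y$ we have $\mathbf E_\omega e^{f(y)}\le(1+(e-1)b^sh^{-s})^k$, and (7) follows.

Now take $R$ independent samples of size $k$, and let $x_j\in B$ attain $W_k(h)$ for the $j$th sample. With probability at least $3/4$, the vector $x_\sigma=\sum\sigma_jx_j$ has norm at most $L=4^{1/s}TR^{1/t}$. By (6), for each point $\omega$ of the $j$th sample, this event and $|x_\sigma(\omega)|\ge|x_j(\omega)|$ hold together with probability at least $1/4$. Regarding the $R$ samples as one, we get

$$\tfrac R4\,\mathbf EW_k(h)\le\mathbf EW_{Rk}(h/L).$$

So (7) gives $\mathbf EW_k(h)\le C(n/R+kh^{-s}R^{s/t})$. Taking $h=Hu$ and $R=\lceil u^\tau\rceil$ proves (a).

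For (b), note that $0\le\|x\|_r^r-\int\psi(x)\,d\mu\le H^{r-s}$ on $B$. Put $f_x=(\psi(x(\omega_i))/H^r)_{i\le k}$. By symmetrization it suffices to prove

$$\mathbf E\sup_{x\in B}\Big|\sum_i\sigma_if_x(i)\Big|\le Cn.\tag{8}$$

Let $\gamma=\min(1,1/r)$. Since $s\le2r$, for $v,w\in[0,1]$ we have

$$|v^r-w^r|^2\le|v^r-w^r|^{s/r}\le C|v-w|^{\gamma s}\max(v,w)^{(1-\gamma)s}.$$

Hence $|f_x|_2^2\le W_k(H)$. If $x,y\in B$ and $\|x-y\|_s\le\rho$, Hölder's inequality also gives

$$|f_x-f_y|_2^2\le CW_k(H/\rho)^\gamma W_k(H)^{1-\gamma}.$$

By (a) with $t=\min(s,2)$, the expected supremum of $|f_x-f_y|_2$ over such pairs is at most $C\sqrt n\,\rho^c$. The ball $B$ has $2^{-m}$-nets of cardinality at most $e^{Cn(m+1)}$. Chaining along these nets, conditionally on the sample, bounds the left side of (8) by

$$C\sum_{m\ge0}\sqrt{n(m+1)}\,\sqrt n\,2^{-cm}\le Cn.\qquad∎$$

**Proof of Theorem 2:** By (1), it suffices to make $\sup_{x\in B}\big|\|x\|_{r,A}^r-\|x\|_r^r\big|$ smaller than a prescribed constant with probability at least $0.9$.

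If $s=2$ and $r=1$, symmetrization and the contraction principle [LT] bound its expectation by $4\sqrt{n/k}$, which is enough. In the other cases we may assume $\alpha\ne1$, by increasing $t$ slightly when $t<2$. The space $X$ has type $t$ with a bounded constant, by Lemma 5 if $s<2$ and automatically if $s\ge2$.

The supremum is at most $Z+S(H)$, where

$$S(h)=\sup_{x\in B}\frac1k\sum_{i\in A}\big(|x(i)|^r-h^r\big)_+.$$

We have $\Phi_t\ge cn$ (for $s>2$ see (10) below), so Lemma 6(b) takes care of $Z$. For $h\le h'\le\infty$,

$$S(h)\le S(h')+Q(h,h'),\qquad Q(h,h')=\frac rk\int_h^{h'}y^{r-1}G(y)\,dy,$$

with $S(\infty)=0$. Observe that $r/\tau-1=(1/\alpha-1)/p$.

If $\alpha>1$, then $\tau>r$. Lemma 6(a) gives $\mathbf EQ(H,\infty)\le C(n/k)^{1/p}$, and we are done.

Let $\alpha<1$, and put $h_\ell=H(n/\ell)^{1/\tau}=(k/\ell)^{1/s}(n/\ell)^{1/t}$. Then $\ell h_\ell^r/k=\Delta(\ell)$, and Lemma 6(a) gives

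$$\mathbf EG(h_\ell)\le C\ell,\qquad \mathbf EQ(H,h_\ell)\le C\Delta(\ell)\qquad(0<\ell\le n).\tag{9}$$

If $\ell$ is a small constant, then $G(h_\ell)=S(h_\ell)=0$ with probability at least $0.99$. By (2) and (9), $k\ge Cn^{1/\alpha}$ therefore suffices. It remains to treat the other term in $\Phi_t$. From now on $\ell=kN_0/N$.

*The case $s\le2$.* Here $\ell\le n$. Take $R=\lfloor N/k\rfloor$ disjoint random $k$-sets $A_j$, and let $x_j\in B$ maximize $\|x\|_{s,A_j}$. By (6),

$$\frac k2\sum_j\|x_j\|_{s,A_j}^s\le N\,\mathbf E_\sigma\Big\|\sum\sigma_jx_j\Big\|_s^s\le NT^sR^{s/t}.$$

Thus $\mathbf E\sup_{x\in B}\|x\|_{s,A}^s\le C(N/k)^{s/t}=C(n/\ell)^{s/t}$. It follows that

$$\mathbf ES(h_\ell)\le Ch_\ell^{r-s}(n/\ell)^{s/t}=C\Delta(\ell).$$

Together with (9) and (2), this finishes the case.

*The case $s>2$.* By (1) and Hölder's inequality, $\|x\|_2\le\|x\|_s\le C\|x\|_2$ on $X$. Write $x(i)=\langle x,v_i\rangle$ with $v_i\in X$, using the $L_2$ inner product. Let $g$ be a standard Gaussian vector in $X$. Then

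$$\|v_i\|_2\le b:=CN^{1/s},\qquad \frac1N\sum\|v_i\|_2^s\le C\,\mathbf E\|g\|_s^s\le CN_0,\qquad N_0\le CN.\tag{10}$$

The last inequality holds because the mean of $\|v_i\|_2^2$ is $n$. We show that for $h>0$ and $\kappa,w\ge1$,

$$\mathbf EG(h)\le\frac C\kappa\Big(w^2N^{2/s}h^{-2}+e^\kappa kh^{-s}+e^{\kappa-w^2/4}\ell\Big).\tag{11}$$

Use independent points, and put

$$f(y)=\kappa\,\#\{i:|y(\omega_i)|\ge h\}-e^\kappa k\,\mu(|y|\ge h),$$

so that $\mathbf E_\omega e^{f(y)}\le1$. Let $\beta=h/(2bw)$. For $x\in B$, the relative entropy of $x+\beta g$ with respect to $\beta g$ is at most $1/(2\beta^2)$. The Gibbs variational inequality gives

$$\mathbf E_gf(x+\beta g)\le\frac1{2\beta^2}+\log\mathbf E_ge^{f(\beta g)},$$

and the last term has nonpositive expectation in $\omega$. By (6), the expected count at $x+\beta g$ is at least half the count at $x$. Finally, a standard normal variable exceeds $y$ in modulus with probability at most $Cy^{-s}e^{-y^2/4}$. So (10) gives

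$$\mathbf E_g\,\mu(|x+\beta g|\ge h)\le(2/h)^s+\frac1N\sum_i\mathbf P(|g(i)|\ge bw)\le(2/h)^s+C\frac{N_0}Ne^{-w^2/4}.$$

This proves (11).

Suppose $r<2$. We have $h_\ell=N^{1/s}\ell^{-1/2}$. For $h=h_\ell u$ with $u\ge1$, take $\kappa=1$ and $w^2=1+8\log u$ in (11). This gives

$$\mathbf EG(h)\le C\big(\ell u^{-2}\log(eu)+kh^{-s}\big).$$

Hence $\mathbf EQ(\max(H,h_\ell),\infty)\le C(\Delta(\ell)+(n/k)^{1/p})$. If $h_\ell>H$, the remaining interval is covered by (9). Again (2) finishes the proof.

Suppose $r>2$. Note that $N\ge k$ is large and that $G(h)=0$ for $h>N^{1/s}$. Taking $w^2=8\log N$ in (11), we get for $h\le N^{1/s}$ and $1\le\kappa\le\log N$

$$\mathbf EG(h)\le C\big(\kappa^{-1}N^{2/s}h^{-2}\log N+e^\kappa kh^{-s}\big).$$

If $k\ge N^{r/s}\log^2N$, the choice $\kappa=1$ gives $\mathbf ES(H)\le C(1/\log N+(n/k)^{1/p})$.

Otherwise use $\kappa=1$ below $h'=N^{1/s}(\log N)^{-1/(r-2)}$ and $\kappa=(\log N)/(2p)$ above it. (Such a gain from a polynomially small selection rate goes back to [B] and [Ta].) For $h\ge h'$ we then have $e^\kappa kh^{-s}\le C$, and so $\mathbf EG(h)\le CN^{2/s}h^{-2}$. Integration gives

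$$\mathbf ES(H)\le C\big(N^{r/s}/k+(n/k)^{1/p}\big).\qquad∎$$

**Remark 7:** For $\alpha\ne1$ the proof of Theorem 2 uses only (1) and type $t$. It therefore covers the measures with $\mu(i)\le2/N$ allowed in [JS2]. Indeed, multiplying $x(i)$ by $(N\mu(i))^{1/r}$ passes to the uniform measure and changes $K$ and the type constant by bounded factors.

The next lemma shows that a sample can be repaired by deleting $O(n)$ points. The deletion uses the exhaustion argument from Nikishin's factorization theorem [N].

**Lemma 8.** *Let $r<2$. There is an integer $C_1=C_1(r,s)$ with the following property. If $X\subset L_s(\mu)$ is $n$-dimensional and $k\ge n$, then with probability at least $0.8$ a sample of size $k+C_1n$ contains a subsample $A$ of size $k$ such that*

$$\big|\|x\|_{r,A}^r-\|x\|_r^r\big|\le C(n/k)^{1/p}\|x\|_s^r\qquad(x\in X).\tag{12}$$

**Proof:** Let $t=\min(s,2)$, so that $t>r$, and let $T=T(s)$ be the type constant. Let $H,G,Z$ refer to the whole sample. By Lemma 6, with probability at least $0.8$ we have $Z\le C(n/k)^{1/p}$ and $G(H)\le Ln$, where $L=L(s)$ is an integer. Put $C_1=4L$, and choose $L'$ with $T(5L/L')^{1/t}\le4^{-1/s}$.

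As long as possible, choose $x_j\in B$ and $u_j\ge1$ such that the set $E_j$ of remaining sample points with $|x_j|\ge Hu_j$ has more than $L'nu_j^{-t}$ elements, and delete $E_j$. Each $|E_j|$ is at most $Ln$.

Suppose that the union $E$ of these sets ever has more than $4Ln$ elements. At the first such time $|E|\le5Ln$, so $\sum u_j^{-t}\le5L/L'$. Then $x_\sigma=\sum\sigma_jx_j/u_j$ lies in $B$ with probability at least $3/4$. By (6), at each point of $E$ we have $x_\sigma\in B$ and $|x_\sigma|\ge H$ with probability at least $1/4$. Hence $|E|/4\le G(H)\le Ln$, a contradiction.

So the procedure stops after at most $C_1n$ deletions. Delete further points until $k$ remain. On the resulting subsample $A$, each $x\in B$ has at most $L'nu^{-t}$ values of modulus at least $Hu$, for every $u\ge1$. Since $t>r$,

$$\frac1k\sum_A(|x|^r-H^r)_+\le C\frac{nH^r}k\le C(n/k)^{1/p}.$$

The deletions change the average of $\psi(x)$ by at most $CnH^r/k$, and (12) follows. ∎

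**Proof of Lemma 4:** Let $X$ be the span of $n$ independent copies of $\theta_t$, or of $n$ random signs. Define $Ua$ by evaluating the corresponding linear combination at independent sample points.

In both cases Lemma 6(b) gives the lower estimate in $L_r$ with probability at least $0.9$; for signs we also use Khinchin's inequality. This estimate survives the deletion of $Cn$ points, since $\psi\le H^r$.

If $s<t$, choose $s<s'<\min(t,2s)$. Lemma 8, with $(s,s')$ in place of $(r,s)$, gives the upper estimate in (a).

For the remaining cases we use the Chevet–Gordon inequality [G]. It says that for $u\ge2$ an $M\times n$ standard Gaussian matrix has expected norm from $\ell_2^n$ to $\ell_u^M$ at most $\sqrt n+M^{1/u}\|g_1\|_u$, where $g_1$ is standard normal. This norm is a $1$-Lipschitz function of the entries, so Gaussian concentration gives (a) for $s\ge2$. For a matrix of random signs, the expected norm is at most $\sqrt{\pi/2}$ times the Gaussian one. Taking $u=\max(s,2)$ gives (b). ∎

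## An application.

The lemma of [JS2] is stated as an existence result, and in that form it can be improved further. Put $\Lambda=(K^r/\varepsilon)^p$.

**Theorem 9.** *Let $r<2$ and $0<\varepsilon\le1$. The constants below depend only on $r$ and $s$.*

*(a) If $X\subset L_r^N$ is $n$-dimensional and satisfies (1), then for every $k$ with $Cn\Lambda\le k\le N$ there is a $k$-set $A$ with $d(X,A)\le1+\varepsilon$.*

*(b) If $K\ge C$, $n$ is even and $N\ge CN_0\Lambda$, there is an $n$-dimensional $X\subset L_r^N$ satisfying (1) such that every set $A$ with $d(X,A)\le1+\varepsilon$ has $|A|\ge cn\Lambda$.*

**Proof:** If $k+C_1n\le N$, Lemma 8 gives a $k$-set satisfying (12). Otherwise every $k$-set satisfies (12), by Hölder's inequality on its complement. Now (1) gives (a).

For (b), fix a large constant $L_1$ and then a larger one $L_2$. Split the coordinates into sets $I_1,I_2,J$ such that $|I_1|=|I_2|$ and

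$$\gamma=|J|/N\in[L_2/\Lambda,\ 2L_2/\Lambda].$$

For large $K$ we have $\gamma\le1/4$. Take sign matrices $U,U'$ from Lemma 4(b), with $n/2$ columns and with $|I_1|$ and $|J|$ rows respectively. Define $\lambda$ by $\gamma\lambda^r=L_1\varepsilon$, and let $X$ consist of the vectors

$$x_{a,b}=\big(Ua,\ Ub,\ \lambda U'(a+b)\big),\qquad a,b\in\mathbb R^{n/2}.$$

The ratio $\|x_{a,b}\|_s/\|x_{a,b}\|_r$ is at most $C(1+\lambda\gamma^{1/s})$, and

$$(\lambda\gamma^{1/s})^r=L_1\varepsilon\gamma^{-1/p}\le L_1L_2^{-1/p}K^r.$$

So (1) holds when $L_2$ and $K$ are large.

The vectors $x_{a,a}$ and $x_{a,-a}$ have the same modulus off $J$, and the second vanishes on $J$. For $a\ne0$ write

$$\|x_{a,a}\|_r^r=(1+\beta(a))\,\|x_{a,-a}\|_r^r.$$

By the choice of $L_1$ we have $4\varepsilon\le\beta(a)\le C\varepsilon$.

Suppose $d(X,A)\le1+\varepsilon$, and define $\beta_A(a)$ in the same way using $\|\cdot\|_{r,A}$. Then $1+\beta_A(a)$ and $1+\beta(a)$ agree up to the factor $(1+\varepsilon)^r\le1+3\varepsilon$. Hence

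$$0<\beta_A(a)\le C\varepsilon\qquad(a\ne0).$$

The left inequality says that $U'a$ never vanishes identically on $A\cap J$, so $|A\cap J|\ge n/2$. The right inequality says that

$$(2\lambda)^r\sum_{i\in A\cap J}|U'a(i)|^r\le C\varepsilon\sum_{i\in A\setminus J}|x_{a,a}(i)|^r.$$

Average over a standard Gaussian $a$. All rows of $U$ and $U'$ have the same length, so $\lambda^r|A\cap J|\le C\varepsilon|A|$. Therefore $|A|\ge cn/\gamma\ge cn\Lambda$. ∎

**Remark 10:** For $1\le r<2$, weights permit $C\varepsilon^{-2}n$ coordinates (see [DK2], [DK3]). Theorem 9 shows that without weights, under (1), the exponent of $1/\varepsilon$ is exactly $p$. A block of small measure is also used in [DK3, Remark 1.4], to force the dependence on the constant in the hypothesis there.

Taking $N$ of order $n\Lambda$ in (b) also shows that, for $r<1$, the factor $\varepsilon^{-r}$ printed in [JS2, Lemma 7] is too small: the power must be at least $\varepsilon^{-1}$.

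**Remark 11:** The last remark of [JS2] suggests using the selection lemma with $s$ close to $r$. Fix $r<2$ and $K>1$, and let $s\downarrow r$. For each fixed $t\in(r,2]$ we have $K_t\to1$, so $t(K)\to r$. The exponent in Corollary 3(a) then satisfies $\alpha=(1+o(1))/p$. Thus the original exponent $1/p$, although never optimal for $s<2$, is asymptotically optimal in that regime.

We have not determined the factor $n^{o(1)}$ in Corollary 3(a), the best dependence on $\varepsilon$ in Theorem 2, or the analogue of Theorem 9 for $r\ge2$. For $r=2$ we have proved only the lower estimate; the corresponding upper estimate for sampling with replacement is contained in [Ti].
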